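# A SHORT PROOF FOR VARYING COEFFICIENT ESTIMATION WITH UNKNOWN MEASUREMENT ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the main result of Dong, Otsu and Taylor (2019, Theorems 3 and 4). It concerns varying coefficient models whose smoothing covariate is measured twice with classical errors of unknown distribution. As in the original proof, the measurements must have finite variance and the local design matrix must be nonsingular. One exact identity and pointwise variance bounds replace a fourteen-term expansion and uniform rates for empirical characteristic functions. They cover the ordinary smooth and supersmooth cases together and sharpen the bound on the stochastic error. We also show that the hypotheses of the 2019 normality statement contradict each other, so that it is true vacuously. We therefore prove the same normal limit under conditions that can be met in the ordinary smooth case: higher-order smoothness only near the point of interest, fourth moments, a nondegenerate regression error, and explicit bandwidth restrictions.

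## 1. INTRODUCTION

In the varying coefficient model of Hastie and Tibshirani (1993), the slopes of a linear regression are unknown functions of a further covariate:

$$Y=X'\beta(W^*)+U,\qquad E[U|X,W^*]=0,\tag{1.1}$$

where $X\in\mathbb R^k$ and $W^*\in\mathbb R$. Dong, Otsu and Taylor (2019; hereafter DOT) estimate $\beta$ when $W^*$ is seen only through two noisy measurements,

$$W=W^*+\epsilon,\qquad W^r=W^*+\epsilon^r,\tag{1.2}$$

whose error distribution is unknown and may be asymmetric. Their main result is their Theorem 3, with its supersmooth counterpart, Theorem 4. Part (i) of each is a convergence rate, and part (ii) is a normal limit. Their Theorems 1 and 2 treat the benchmark of a known error distribution and are neither used nor reproved here. All references to DOT are to the 2019 text. We make no claim about the assumptions of the revised journal version (Dong, Otsu and Taylor, 2022).

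DOT's proof splits the linearisation error into fourteen terms and bounds them once for each smoothness class. It treats the denominator of the estimator by separate lemmas. It also imports uniform rates for empirical characteristic functions from Kurisu and Otsu (2022a) and a lemma on Fourier transforms from Schennach (2004).

In this paper, we write the ratio of the true to the estimated error characteristic function as an exact function of two centred sample means. The entire linearisation error is then at most a constant times the square of one random variable, whose expectation is bounded by pointwise variances. The same lemma serves for the numerator and the denominator, and for both smoothness classes. Beyond elementary inequalities, we use only Fourier inversion, Plancherel's identity and Lyapunov's central limit theorem.

This proves part (i). The same bounds settle part (ii) in an unexpected way: no bandwidth satisfies its hypotheses, because DOT's global smoothness and bandwidth conditions rule out the undersmoothing that they also require. A vacuous statement is of no use for inference, so we also prove the normal limit directly, with DOT's variance matrix, under modified hypotheses that we verify in an example.

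The estimator builds on Kotlarski (1967) and Li and Vuong (1998), and its analysis by linearisation follows Schennach (2004). Rates for estimators of the Li–Vuong type were improved by Comte and Kappus (2015), Kurisu and Otsu (2022a) and Chen and Zhang (2022). Kurisu and Otsu (2022b) obtain linear representations through Gaussian approximations. The closest argument known to us is that of Dong and Sasaki (2022) for average derivatives. They also expand the relative error of the estimated characteristic function, group its linear part as in (2.3) below, and treat both smoothness classes together. However, they write the remainder out term by term and control it through uniform rates for empirical characteristic functions. Our simplification lies in removing that step.

Several smaller ideas are also borrowed. Kato, Sasaki and Ura (2021) recast Kotlarski's identity as a moment restriction, and $E[v_j(t)]=0$ below is a restriction of this kind. Our monotonicity condition is condition (A4) of Comte and Kappus (2015). The derivative bound in Lemma 1 uses the interpolation argument of Landau (1913). Our lower bound on the variance combines Rao–Blackwell conditioning with the conditional unbiasedness of deconvolution kernels (Stefanski and Carroll, 1990).

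Section 2 states a general theorem under local smoothness. Section 3 deduces DOT's result from it, and Section 4 concludes. The appendices contain all proofs, the main step being Lemma 2.

## 2. CASE OF LOCAL SMOOTHNESS

**2.1. Setup and estimator.** Write $g^{\rm ft}(t)=\int e^{itx}g(x)dx$. A prime denotes a transpose, a dot a derivative, and a bar an average over $j=1,\dots,n$. Let $f_{W^*}$ be the density of $W^*$. Let $\varphi$, $\psi$ and $\chi=\varphi\psi$ be the characteristic functions of $W^*$, $\epsilon$ and $W$. Their Li–Vuong estimators are

$$\hat\chi(t)=\frac1n\sum_{j=1}^ne^{itW_j},\qquad \hat\varphi(t)=\exp\left(\int_0^t\frac{\sum_{j}iW_j^re^{isW_j}}{\sum_{j}e^{isW_j}}\,ds\right),\qquad \hat\psi=\frac{\hat\chi}{\hat\varphi}.$$

Fix a point $w^*$, a real kernel $K$ and bandwidths $a_n\in(0,1)$. Put $\kappa(t)=(2\pi)^{-1}e^{-itw^*}K^{\rm ft}(a_nt)$ and $I_n=[-a_n^{-1},a_n^{-1}]$. After a change of variables, DOT's estimator (their equation (3.3)) is

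$$\tilde\beta(w^*)=\hat g_{XX'}^{-1}\,\hat g_{XY},\qquad\text{where}\quad \hat g_Z=\frac1n\sum_{j=1}^nZ_j\int\kappa(t)\frac{e^{itW_j}}{\hat\psi(t)}\,dt.$$

The proofs show that it is well defined with probability tending to one. With $V=X\{Y-X'\beta(w^*)\}$, we have

$$\tilde\beta(w^*)-\beta(w^*)=\hat g_{XX'}^{-1}\,\hat g_V.\tag{2.1}$$

The target of $\hat g_Z$ is the value at $w^*$ of $g_Z(w)=E[Z|W^*=w]f_{W^*}(w)$. By (1.1), we may take $g_V(w)=g_{XX'}(w)\{\beta(w)-\beta(w^*)\}$, so that $g_V(w^*)=0$. Let $S=g_{XX'}(w^*)$.

**2.2. Asymptotic properties.** The decay of $\varphi$ and $\psi$ enters our bounds through

$$b_n=a_n^{-1}\sup_{t\in I_n}|\varphi(t)|^{-3/2}|\psi(t)|^{-1},\qquad r_n=n^{-1/2}b_n.$$

Let $p$ be a positive integer. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

**Assumption A.**

(1): *$\{Y_j,X_j,W_j,W_j^r\}_{j=1}^n$ are i.i.d. observations from (1.1)–(1.2). The three elements $(Y,X,W^*)$, $\epsilon$ and $\epsilon^r$ are mutually independent, the two errors have a common distribution with mean zero, and $E[W^2]<\infty$.*

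(2): *$S$ is nonsingular. For each entry $Z$ of $XX'$ or $V$, we have $E[Z^2]<\infty$, $g_Z$ is continuous, $g_Z^{\rm ft}$ is integrable, and $g_Z$ has $p$ continuous derivatives near $w^*$.*

(3): *$\int(1+|x|^p)|K(x)|dx<\infty$, $\int K(x)dx=1$, $\int x^qK(x)dx=0$ for integers $0<q<p$, and $K^{\rm ft}$ vanishes outside $[-1,1]$.*

(4): *$\varphi$ and $\psi$ have no zeros, and $|\varphi(s)|\le C|\varphi(t)|$ whenever $s\ge t\ge0$.*

(5): *$a_n\to0$ and $r_n\to0$.*

Assumption A (2) asks for $p$ derivatives only locally, and A (4) imposes no particular rate of decay. Section 3 shows that DOT's conditions imply Assumption A.

To describe the linear term, define

$$u_j(t)=\frac{e^{itW_j}}{\chi(t)}-1,\qquad v_j(t)=\left\{iW_j^r-\frac{\dot\varphi(t)}{\varphi(t)}\right\}\frac{e^{itW_j}}{\chi(t)},\qquad e_j^Z(t)=\frac{Z_je^{itW_j}}{\psi(t)}-g_Z^{\rm ft}(t),\tag{2.2}$$

$$L_j(t)=\int_0^tv_j(s)ds-u_j(t),\qquad \zeta_j^Z=\int\kappa(t)\{e_j^Z(t)+g_Z^{\rm ft}(t)L_j(t)\}dt.\tag{2.3}$$

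Let $\Sigma_n={\rm Var}(\zeta_1^V)$, let $\sigma_n^2$ be its smallest eigenvalue, and put $\Omega_n=n^{-1}S^{-1}\Sigma_nS^{-1}$. Appendix B checks that $\Omega_n$ is DOT's variance matrix. The next assumption is used only to make the bandwidth conditions explicit.

**Assumption N.** *$W$, $V$ and $XX'$ have finite fourth moments. The smallest eigenvalue of $E[XX'U^2|W^*=w]f_{W^*}(w)$ is bounded away from zero for $w$ near $w^*$.*

**Theorem 1.** *Suppose that Assumption A holds.*

(i): *We have*

$$\tilde\beta(w^*)-\beta(w^*)=S^{-1}\bar\zeta^V+O_p(r_n^2+a_n^p)=O_p(r_n+a_n^p).\tag{2.4}$$

(ii): *If, for some $\varsigma>0$, $E[|W|^{2+\varsigma}+|V|^{2+\varsigma}]<\infty$ and*

$$\min\left\{n^{\varsigma/(2+\varsigma)}b_n^{-2},\ nb_n^{-4},\ n^{-1}a_n^{-2p}\right\}\sigma_n^2\to\infty,\tag{2.5}$$

*then*

$$\Omega_n^{-1/2}\{\tilde\beta(w^*)-\beta(w^*)\}\xrightarrow{d}N(0,I_k).\tag{2.6}$$

(iii): *Under Assumption N, $\sigma_n^2\ge c/a_n$ for large $n$. If also $a_nb_n^4/n\to0$ and $na_n^{2p+1}\to0$, then (2.6) holds.*

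The three entries of (2.5) control the Lyapunov ratio, the linearisation error and the bias, in that order. The lower bound in (iii) is the order of the variance when $W^*$ is observed without error.

These conditions can be met with an asymmetric error. Take $X=1$, $\beta(w)=e^{-w^2}$ and $w^*=1$. Let $W^*$ be standard Laplace, $U$ standard normal, and $\epsilon+1$ and $\epsilon^r+1$ standard exponential, all independent. Let $K^{\rm ft}$ be smooth, even, supported in $[-1,1]$ and equal to one near zero. Each $g_Z$ has a square-integrable weak derivative and is smooth away from zero, so Assumptions A (1)–(4) and N hold for every $p$. Since $b_n\asymp a_n^{-5}$, Theorem 1 (iii) applies with $p=10$ and $a_n=n^{-1/20}$.

## 3. CASE OF GLOBAL SMOOTHNESS

**3.1. Setup.** We now turn to DOT's own hypotheses. The following assumption lists those that we need from part (i) of their Theorems 3 and 4.

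**Assumption D.**

(1): *Assumptions A (1) and A (3) hold, $S$ is nonsingular, $\varphi$ and $\psi$ have no zeros, and $a_n\to0$.*

(2): *The derivatives of orders $1,\dots,p$ of $\beta$, $f_{W^*}$ and $E[XX'|W^*=\cdot]$ are continuous, bounded and integrable on $\mathbb R$. Also, $E[U^2|X,W^*]$ and $E[|X|^4|W^*]$ are bounded.*

(3): *One of the following holds, with positive parameters.*

- *Ordinary smooth case: $|\varphi(t)|\asymp(1+|t|)^{-\alpha_w}$ and $|\psi(t)|\asymp(1+|t|)^{-\alpha_\epsilon}$. With $P_n=a_n^{-\alpha_w}$ and $Q_n=a_n^{-\alpha_\epsilon}$, we have $n^{-1}a_n^{-2}P_n^6Q_n^6(\log a_n)^2\to0$.*
- *Supersmooth case: $|\varphi(t)|\asymp e^{-\mu_w|t|^{\gamma_w}}$ and $|\psi(t)|\asymp e^{-\mu_\epsilon|t|^{\gamma_\epsilon}}$. With $P_n=e^{\mu_wa_n^{-\gamma_w}}$ and $Q_n=e^{\mu_\epsilon a_n^{-\gamma_\epsilon}}$, we have $n^{-1}a_n^{-2}P_n^6Q_n^4(\log a_n)^2\to0$.*

This makes explicit some points that DOT leave implicit. Their proof uses finite variance of the measurements in their (B.4), and nonsingularity of $S$ in their Appendix A.1. We read independence of the measurements as in A (1), and kernel moments as Lebesgue integrals. We read their bounds on characteristic functions as bounds on moduli. In the polynomial bounds we write $1+|t|$ for $|t|$, since the printed form cannot hold near zero.

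In this notation, part (i) of both theorems asserts that

$$|\tilde\beta(w^*)-\beta(w^*)|^2=O_p\left(\frac{P_n^4Q_n^2}{na_n^4}+\frac{P_n^6Q_n^4(\log a_n)^4}{n^2a_n^6}+a_n^{2p}\right).\tag{3.1}$$

Part (ii) asserts (2.6) under two further hypotheses. One is their Assumption M′, which we shall not need. The other is that, for some $\varsigma>0$ and every unit vector $\lambda$,

$$\min\left\{\frac{n^{\varsigma/(2+\varsigma)}a_n^4}{P_n^4Q_n^2},\ \frac{na_n^6}{P_n^6Q_n^4(\log a_n)^4},\ \frac1{na_n^{2p}}\right\}M_n(\lambda)\to\infty.\tag{3.2}$$

Here $M_n(\lambda)=\max_{l=1,2,3}\int|m_{n,l}(t)|^2dt$, where

$$m_{n,1}=\frac{\lambda'\{A_n\dot\varphi/\varphi+2\pi\kappa g_V^{\rm ft}\}}{\chi},\qquad m_{n,2}=\frac{\lambda'A_n}{\chi},\qquad m_{n,3}=\frac{K^{\rm ft}(a_n\,\cdot)}{\psi},$$

and $A_n(t)=2\pi\int_t^{\pm\infty}\kappa(s)g_V^{\rm ft}(s)ds$, with upper limit $+\infty$ for $t\ge0$ and $-\infty$ for $t<0$.

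**3.2. Asymptotic properties.**

**Theorem 2.** *Suppose that Assumption D holds.*

(i): *Assumption A holds, and*

$$|\tilde\beta(w^*)-\beta(w^*)|^2=O_p\left(\frac{P_n^3Q_n^2}{na_n^2}+a_n^{2p}\right).$$

*In particular, (3.1) holds.*

(ii): *For every unit vector $\lambda$, $n^{-1}a_n^{-2p}M_n(\lambda)\to0$. Hence (3.2) is never satisfied, and part (ii) of DOT's Theorems 3 and 4 holds vacuously.*

Theorem 2 proves both parts of both theorems. In the ordinary smooth case, the single term $n^{-1}a_n^{-(3\alpha_w+2\alpha_\epsilon+2)}$ replaces DOT's leading term $n^{-1}a_n^{-(4\alpha_w+2\alpha_\epsilon+4)}$ and their logarithmic term.

The conflict in (ii) has a simple source. A density with $p$ integrable derivatives has $|\varphi(t)|\le C|t|^{-p}$. The bandwidth condition in D (3) then forces $r_n=o(a_n^p)$, whereas undersmoothing requires the stochastic error to dominate $a_n^p$. Local smoothness breaks the link between $p$ and the decay of $\varphi$, which is why Section 2 assumes it.

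Condition (2.5) is the counterpart of (3.2), with the variance itself in place of the proxy $M_n(\lambda)$ and with less demanding factors in the first two entries. DOT use Assumption M′ to argue that the proxy bounds the variance from below. We neither use nor assert that comparison.

Normality also survives under global smoothness if the bias is kept in the centring. Let $S_n=\int\kappa g_{XX'}^{\rm ft}$ and $\delta_n=S_n^{-1}\int\kappa g_V^{\rm ft}$, which are nonrandom. Put $\zeta_j^\circ=\zeta_j^V-\zeta_j^{XX'}\delta_n$ and $\Omega_n^\circ=n^{-1}S_n^{-1}{\rm Var}(\zeta_1^\circ)S_n^{-1}$.

**Theorem 3.** *Suppose that Assumptions A and N hold and $a_nb_n^4/n\to0$. Then $\delta_n=O(a_n^p)$ and*

$$(\Omega_n^\circ)^{-1/2}\{\tilde\beta(w^*)-\beta(w^*)-\delta_n\}\xrightarrow{d}N(0,I_k).$$

This supplement is not needed for Theorem 2. Under Assumption D, its bandwidth condition reads $n^{-1}a_n^{-3}P_n^6Q_n^4\to0$, which holds in either smoothness class if $a_n\to0$ slowly enough. In the ordinary smooth case it already follows from DOT's hypotheses, since their square-integrable error density forces $\alpha_\epsilon>1/2$.

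## 4. CONCLUSION

When the measurements have finite variance, an exact formula for $\psi/\hat\psi$ reduces the linearisation of DOT's estimator to pointwise variance bounds. This gives their convergence rates in a sharper form. Their 2019 normality statement holds because its hypotheses are incompatible, and Theorems 1 and 3 give versions that can be applied. In the supersmooth case, we claim an applicable normal limit only with the centring of Theorem 3.

## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** Throughout, $Z$ is an entry of $XX'$ or $V$. Lemmas 1 and 2 are proved in Appendix C.

**A.1. Proof of Theorem 1 (i).** By A (2), $g_Z$ is the inverse transform of the integrable function $g_Z^{\rm ft}$, so it is bounded. It differs from its Taylor polynomial of degree $p-1$ at $w^*$ by at most $C|w-w^*|^p$ for all $w$. Near $w^*$ this is Taylor's theorem, and elsewhere it follows from boundedness. Thus Fubini's theorem and A (3) give

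$$\int\kappa g_Z^{\rm ft}=\int K(x)g_Z(w^*-a_nx)dx=g_Z(w^*)+O(a_n^p).\tag{A.1}$$

Lemma 1 and Chebyshev's inequality give $\bar\zeta^Z=O_p(r_n)$. By Lemma 2 and (A.1),

$$\hat g_{XX'}=S+O_p(r_n+a_n^p),\qquad \hat g_V=\bar\zeta^V+O_p(r_n^2+a_n^p).$$

Since $S$ is nonsingular and $r_n+a_n^p\to0$, we have $\hat g_{XX'}^{-1}=S^{-1}+O_p(r_n+a_n^p)$. Substitution in (2.1) gives (2.4). $\square$

**A.2. Proof of Theorem 1 (ii).** By (2.5), $\sigma_n>0$ for large $n$, and then $\|\Omega_n^{-1/2}\|\le C\sqrt n/\sigma_n$. After normalisation, the remainder in (2.4) is therefore

$$O_p\left(\frac{b_n^2}{\sqrt n\,\sigma_n}+\frac{\sqrt n\,a_n^p}{\sigma_n}\right)=o_p(1),$$

by the second and third entries of (2.5).

The vectors $n^{-1}\Omega_n^{-1/2}S^{-1}\zeta_j^V$, $j=1,\dots,n$, are i.i.d. and centred, and their sum has variance $I_k$. By Lemma 1, the sum of their absolute moments of order $2+\varsigma$ is at most

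$$Cn\left(\frac{b_n}{\sqrt n\,\sigma_n}\right)^{2+\varsigma}=C\left(n^{\varsigma/(2+\varsigma)}b_n^{-2}\sigma_n^2\right)^{-(2+\varsigma)/2}\to0.$$

Lyapunov's theorem and the Cramér–Wold device give (2.6). $\square$

**A.3. Proof of Theorem 1 (iii).** Drop the index $j$ and let $\mathcal G$ be the $\sigma$-field generated by $(Y,X,W^*)$. Integrating out the two measurement errors gives

$$E[u(t)|\mathcal G]=\frac{e^{itW^*}}{\varphi(t)}-1,\qquad E[v(t)|\mathcal G]=\left\{iW^*-\frac{\dot\varphi(t)}{\varphi(t)}\right\}\frac{e^{itW^*}}{\varphi(t)}.$$

The second function is the derivative of the first, and the first vanishes at zero. Hence $E[L(t)|\mathcal G]=0$. Also, $E[e^V(t)|\mathcal G]=Ve^{itW^*}-g_V^{\rm ft}(t)$. Fourier inversion now yields

$$E[\zeta^V|\mathcal G]=\frac V{a_n}K\left(\frac{w^*-W^*}{a_n}\right)-\int\kappa g_V^{\rm ft}.$$

The last integral is the mean of the preceding term, and it is $o(1)$ by (A.1). Moreover, $V-XU$ is a function of $(X,W^*)$, so (1.1) gives $E[(\lambda'V)^2|W^*]\ge E[(\lambda'XU)^2|W^*]$. Taking a conditional expectation cannot increase a variance. Therefore, by Assumption N, for some $\rho>0$ and uniformly over unit vectors $\lambda$,

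$$\lambda'\Sigma_n\lambda\ge\frac1{a_n^2}E\left[(\lambda'XU)^2K^2\left(\frac{w^*-W^*}{a_n}\right)\right]-o(1)\ge\frac c{a_n}\int_{|x|\le\rho/a_n}K^2(x)dx-o(1).$$

This proves $\sigma_n^2\ge c/a_n$. With $\varsigma=2$, the three products in (2.5) are then at least constant multiples of $\{n/(a_n^2b_n^4)\}^{1/2}$, $n/(a_nb_n^4)$ and $1/(na_n^{2p+1})$. All three diverge under the stated bandwidth conditions, so part (ii) applies. $\square$

## APPENDIX B. PROOFS FOR SECTION 3

**Notation.** DOT's functions $\mu_1,\mu_2,\mu_3$ satisfy $\mu_1=\chi$, $i\mu_2/\mu_1=\dot\varphi/\varphi$ and $\mu_3=g_V^{\rm ft}\psi$. This turns their (B.12) into the formulas for $m_{n,l}$ in Section 3.1. Interchanging the integrals in (2.3) shows that, up to a nonrandom additive constant,

$$\lambda'\zeta_j^V=\frac1{2\pi}\int\left\{-m_{n,1}(t)+iW_j^rm_{n,2}(t)+\lambda'V_je^{-itw^*}m_{n,3}(t)\right\}e^{itW_j}dt.$$

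The right side is $\lambda'\sum_l\zeta_{l,j}$ in their (B.1). Thus $\Omega_n$ is the matrix $V_n(w^*)$ of their Theorem 4. It is also that of their Theorem 3 once the factor $n^{-1}$, present in their proof but omitted from the statement, is restored.

**B.1. Proof of Theorem 2 (i).** The three functions in D (2) are bounded because their first derivatives are integrable. Hence $|V|\le|X||U|+C|X|^2$, and $E[Z^2]<\infty$.

Each $g_Z$ is a linear combination of products of entries of these functions, and each product contains the factor $f_{W^*}$. So $g_Z$ has $p$ continuous derivatives, and $g_Z$ and $\dot g_Z$ are bounded and integrable. By Plancherel's identity, $(1+|t|)g_Z^{\rm ft}(t)$ is square-integrable. By the Cauchy–Schwarz inequality, $g_Z^{\rm ft}$ is integrable. This proves A (2).

By D (3), $|\varphi|$ and $|\psi|$ are comparable to decreasing functions of $|t|$. This gives A (4) and

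$$b_n\asymp a_n^{-1}P_n^{3/2}Q_n.$$

Integration by parts gives $|t|^p|\varphi(t)|\le\int|f_{W^*}^{(p)}|$. Taking $t=a_n^{-1}$ yields $a_n^{-p}\le CP_n$. Since $P_n,Q_n\ge1$, either case of D (3) implies

$$a_n^{-2p}r_n^2\le Cn^{-1}a_n^{-2}P_n^5Q_n^2\to0.\tag{B.1}$$

In particular, A (5) holds, and the rate follows from Theorem 1 (i). $\square$

**B.2. Proof of Theorem 2 (ii).** The functions $A_n$, $\kappa g_V^{\rm ft}$ and $K^{\rm ft}(a_n\,\cdot)$ vanish outside $I_n$. They are bounded uniformly in $n$, the first because $g_V^{\rm ft}$ is integrable. By (C.2) below, $|m_{n,l}|\le Ca_nb_n$ on $I_n$, so $M_n(\lambda)\le Ca_nb_n^2$. By (B.1),

$$n^{-1}a_n^{-2p}M_n(\lambda)\le Ca_n\cdot a_n^{-2p}r_n^2\to0.\qquad\square$$

**B.3. Proof of Theorem 3.** By (A.1), $S_n\to S$ and $\delta_n=O(a_n^p)$. Lemmas 1 and 2 give $\hat g_{XX'}=S_n+O_p(r_n)$, $\bar\zeta^\circ=O_p(r_n)$ and $\hat g_V-\hat g_{XX'}\delta_n=\bar\zeta^\circ+O_p(r_n^2)$. Hence, by (2.1),

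$$\tilde\beta(w^*)-\beta(w^*)-\delta_n=S_n^{-1}\bar\zeta^\circ+O_p(r_n^2).$$

The vector $\zeta_j^\circ$ is (2.3) with $V-XX'\delta_n$ in place of $Z$. This variable also differs from $XU$ by a function of $(X,W^*)$. The argument of Appendix A.3, now with mean term zero, bounds the smallest eigenvalue of ${\rm Var}(\zeta_1^\circ)$ below by $c/a_n$. Lemma 1 and Assumption N give $E|\zeta_1^\circ|^4\le Cb_n^4$. The argument of Appendix A.2 therefore applies with $\varsigma=2$ and no bias term. $\square$

## APPENDIX C. LEMMAS

**Lemma 1.** *Under Assumption A, $u_j(t)$, $v_j(t)$ and $e_j^Z(t)$ have mean zero, and*

$$|u_j(t)|+|v_j(t)|+|e_j^Z(t)|\le Ca_nb_n(1+|W_j^r|+|Z_j|)\qquad\text{for }t\in I_n.\tag{C.1}$$

*Moreover, $\zeta_j^Z$ is real, has mean zero, and satisfies $|\zeta_j^Z|\le Cb_n(1+|W_j^r|+|Z_j|)$.*

*Proof.* Independence and $E[\epsilon^r]=0$ give $E[iW^re^{itW}]=\dot\varphi(t)\psi(t)$ and $E[Ze^{itW}]=g_Z^{\rm ft}(t)\psi(t)$. So the three functions in (2.2) have mean zero.

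Since $W^*=E[W|W^*]$, we have $|\ddot\varphi|\le E[W^{*2}]\le E[W^2]$. For $t\ge0$ and $h>0$, Taylor's theorem and A (4) give

$$h|\dot\varphi(t)|\le|\varphi(t+h)|+|\varphi(t)|+Ch^2\le C\{|\varphi(t)|+h^2\}.$$

Taking $h=|\varphi(t)|^{1/2}$ yields $|\dot\varphi(t)|\le C|\varphi(t)|^{1/2}$. Both sides are even in $t$, so this holds on $\mathbb R$. By the definition of $b_n$, on $I_n$ we have

$$1\le\frac1{|\psi|}\le\frac1{|\chi|}\le a_nb_n,\qquad \frac{|\dot\varphi|}{|\varphi\chi|}\le Ca_nb_n.\tag{C.2}$$

Together with $|g_Z^{\rm ft}|\le E|Z|$, this proves (C.1).

The function $\kappa$ is bounded uniformly in $n$ and vanishes outside $I_n$, which has length $2/a_n$. As $g_Z^{\rm ft}$ is integrable, inserting (C.1) in (2.3) gives the bound on $\zeta_j^Z$. Its mean is zero by Fubini's theorem. It is real because the integrand in (2.3) takes conjugate values at $t$ and $-t$. $\square$

**Lemma 2.** *Under Assumption A,*

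$$\hat g_Z=\int\kappa g_Z^{\rm ft}+\bar\zeta^Z+O_p(r_n^2).$$

*Proof.* Put

$$\eta=\sup_{I_n}|\bar u|+\int_{I_n}|\bar v|+\int_{I_n}|\bar e^Z|.$$

An average of $n$ i.i.d. centred variables $\xi_j$ satisfies $E|\bar\xi|\le n^{-1/2}(E|\xi_1|^2)^{1/2}$. By (C.1), each of the two integrals therefore has expectation at most $Cr_n$. For the supremum, $\hat\chi(0)=\chi(0)$ and (C.2) give

$$\sup_{I_n}|\bar u|\le a_nb_n\sup_{I_n}|\hat\chi-\chi|\le a_nb_n\int_{I_n}\left|\frac1n\sum_{j=1}^nW_je^{itW_j}-E[We^{itW}]\right|dt,$$

and the right side also has expectation at most $Cr_n$. By Markov's inequality, $\eta=O_p(r_n)=o_p(1)$. We may thus work on the event $\eta\le1/2$.

On this event, $\hat\chi=\chi(1+\bar u)$ has no zeros in $I_n$. By the definitions of $\hat\varphi$ and $v_j$, the logarithmic derivative of $\hat\varphi/\varphi$ is $\chi\bar v/\hat\chi=\bar v/(1+\bar u)$. Since $\hat\varphi(0)=\varphi(0)=1$, we obtain the exact identity

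$$\frac{\psi(t)}{\hat\psi(t)}=\frac1{1+\bar u(t)}\exp\left(\int_0^t\frac{\bar v(s)}{1+\bar u(s)}\,ds\right),\qquad t\in I_n.$$

The first factor differs from $1-\bar u(t)$ by at most $2\eta^2$. The exponent has modulus at most $2\eta\le1$ and differs from $\int_0^t\bar v$ by at most $2\eta^2$. As $|e^z-1-z|\le|z|^2$ for $|z|\le1$, it follows that, on $I_n$,

$$\frac\psi{\hat\psi}=1+\bar L+R,\qquad |\bar L|\le\eta,\qquad |R|\le C\eta^2.$$

Finally, $n^{-1}\sum_jZ_je^{itW_j}=\psi(t)\{g_Z^{\rm ft}(t)+\bar e^Z(t)\}$, so

$$\hat g_Z=\int\kappa\,(g_Z^{\rm ft}+\bar e^Z)(1+\bar L+R)=\int\kappa g_Z^{\rm ft}+\bar\zeta^Z+\int\kappa\,\{g_Z^{\rm ft}R+\bar e^Z(\bar L+R)\}.$$

The last integral has modulus at most $C\eta^2\int|g_Z^{\rm ft}|+C\eta\int_{I_n}|\bar e^Z|\le C\eta^2=O_p(r_n^2)$. $\square$
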